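# A Kipnis–Varadhan Theorem for Adaptive Markov Chain Monte Carlo Through Regeneration

Claude

*Autonomous unpublished manuscript*

A Markov chain Monte Carlo (MCMC) sampler may be retuned each time it regenerates. The central limit theorem of Gilks, Roberts, and Sahu for such samplers assumes a uniform bound on a moment of order $2+\varepsilon$ of the sums over tours. This bound is hard to verify, and it can fail even when the sampler is asymptotically normal. We replace it by two conditions on the design. First, the Dirichlet forms of the kernels dominate a fixed multiple of that of one irreducible reference kernel. Second, the distributions from which tours start have uniformly bounded densities with respect to the target. For every square-integrable function satisfying the Kipnis–Varadhan finite variance condition for the reference kernel, we obtain a mean squared error of order $1/n$ and a consistent variance estimator. If the time average of the kernels' asymptotic variances converges, we also obtain a functional central limit theorem. This covers kernels that converge arbitrarily slowly. No drift condition, reversibility, or lower bound on the regeneration rate is needed. For reversible aperiodic kernels, the class of functions cannot be enlarged within $L^2$, and the first condition is necessary for errors of order $n^{-1/2}$ throughout this class under every adaptation rule.

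KEY WORDS: Adaptive method; Asymptotic variance; Central limit theorem; Dirichlet form; Metropolis–Hastings algorithm; Regeneration; Splitting.

## 1. INTRODUCTION

Markov chain Monte Carlo (MCMC) estimates the mean $\pi(g)$ of a function $g$ under a target distribution $\pi$ by the average

$$\bar g_n=\frac1n\sum_{t=1}^n g(X_t) \tag{1}$$

along a simulated path. Standard errors for (1) rest on a central limit theorem (CLT). For a stationary, ergodic, reversible chain and $g\in L^2(\pi)$, it is known exactly when a CLT with the usual $\sqrt n$ scaling holds. Kipnis and Varadhan (1986) showed that a finite asymptotic variance is sufficient, and Brown, Rosenthal, and Zhou (2026) showed that it is necessary.

The theory asks much more of a sampler that is tuned while it runs. Andrieu and Moulines (2006) and Fort, Moulines, Priouret, and Vandekerkhove (2014) proved CLTs under geometric drift conditions, and Atchadé and Fort (2012) under polynomial ones. In these results $g$ is dominated by a power of the drift function, and the changes in the kernel must die out at a prescribed speed. Chimisov, Łatuszyński, and Roberts (2018) allowed large changes at increasingly rare times, under drift conditions and a moment of order $2+\varepsilon$ for sums between regenerations. Laitinen and Vihola (2024) gave a unified account for uniformly ergodic kernels whose total change over $n$ iterations is $o(\sqrt n)$.

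Gilks, Roberts, and Sahu (1998), hereafter GRS, took a different route. They changed the kernel only at regeneration times, which are found by the splitting methods of Nummelin (1984) and Mykland, Tierney, and Yu (1995). The size of the changes is then unrestricted. Sahu and Zhigljavsky (2003) and Brockwell and Kadane (2005) supplied further ways of producing regenerations for this purpose. The CLT of GRS, however, assumes a uniform moment bound of order $2+\varepsilon$ on the tour sums, and their variance estimator needs a fourth moment. GRS noted the difficulty of checking these assumptions, and read them informally as saying that adaptation should not degrade the sampler without limit.

We prove a theorem whose main hypothesis is a precise form of that informal reading. We compare each kernel with a single reference kernel through its Dirichlet form, in the manner of Peskun (1973) and Tierney (1998). For Metropolis–Hastings (M–H) kernels an inequality between proposal densities suffices. We also ask that tours start from distributions bounded by a fixed multiple of $\pi$. Then, provided that the average asymptotic variance settles down, the adaptive sampler obeys a CLT for every $g\in L^2(\pi)$ satisfying the Kipnis–Varadhan condition for the reference kernel. We know of no earlier CLT for history-dependent adaptation that reaches this class of functions. Unlike the drift-based results, ours requires that regenerations be identified.

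That a comparison of Dirichlet forms bounds variances is classical. For a fixed kernel, a finite tour variance also gives the CLT (see Bednorz, Łatuszyński, and Latała 2008). When the kernel changes, bounded variances are not enough, because part of the variance may be carried by events that never occur during the run. The new step is to show that a one-sided comparison excludes this, uniformly over all admissible kernels, whether or not they are reversible.

Section 2 describes the sampler and states the results. Section 3 checks the conditions for the standard splittings, and Section 4 gives three examples that show their scope. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. REGENERATION: ADAPTATION AMONG COMPARABLE KERNELS

### 2.1 Split Kernels and the Adaptive Sampler

Let the state space $E$ be Polish. We call a kernel irreducible if every set of positive $\pi$-measure can be reached from every state. A *split kernel* is a triple $(P,s,\nu)$, where $P$ is an irreducible Markov kernel with invariant distribution $\pi$, $s$ is a function with values in $[0,1]$, $\nu$ is a probability measure, and

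$$Q(x,dy):=P(x,dy)-s(x)\nu(dy)\ge 0,\qquad r:=\pi(s)>0 .$$

A *tour* starts with a draw from $\nu$. From the state $x$ it ends with probability $s(x)$, and otherwise moves according to $Q(x,\cdot)$. We call $r$ the *regeneration rate*. We have

$$\pi Q=\pi-r\nu,\qquad \sum_{k\ge0}\nu Q^k=\pi/r . \tag{2}$$

The second identity (Nummelin 1984) says that the sum of a function $f$ over a tour has mean $\pi(f)/r$. In particular, tours are finite.

Fix a measurably parameterized family $\mathcal K$ of split kernels. An *adaptive sampler* joins successive tours into a path $X_1,X_2,\dots$. Tour $i$ uses a member $(P_i,s_i,\nu_i)$ of $\mathcal K$, chosen in any way from the earlier tours and from external randomization. A subscript $(t)$ refers to the split kernel in force at iteration $t$.

### 2.2 The Theorem of Gilks, Roberts, and Sahu

Write

$$h=g-\pi(g),\qquad S_k=\sum_{t=1}^k h(X_t).$$

Let tour $i$ start at iteration $T_i$ and have length $N_i$, and let $Z_i$ be the sum of $h$ over it. Let $\mathcal F_{i-1}$ be the information available just before $X_{T_i}$ is drawn, and let $R_n$ be the average of $g$ over the first $n$ tours. Theorem 2 of GRS assumes the following:

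(a) For some $\varepsilon>0$, the moments $\mathbb E[|Z_i|^{2+\varepsilon}\mid\mathcal F_{i-1}]$ are bounded by a constant.

(b) $n^{-1}\sum_{i\le n}\mathbb E[Z_i^2\mid\mathcal F_{i-1}]\overset{P}{\to}V^2$ for a random variable $V>0$.

(c) $n^{-1}\sum_{i\le n}N_i\overset{P}{\to}C$ for a random variable $C$.

Its conclusion is

$$\frac{\sqrt n\,C}{V}\,\{R_n-\pi(g)\}\Rightarrow \mathrm N(0,1). \tag{3}$$

### 2.3 Two Conditions on the Design

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2=L^2(\pi)$. The Dirichlet form of a $\pi$-invariant kernel $P$ is

$$D_P(f)=\langle f,(I-P)f\rangle=\frac12\iint\{f(y)-f(x)\}^2\,\pi(dx)P(x,dy).$$

Fix an irreducible $\pi$-invariant *reference kernel* $P_0$, with Dirichlet form $D_0$. The sampler need never use $P_0$. Our conditions are as follows.

**C1.** There is $\kappa>0$ such that $D_P(f)\ge\kappa D_0(f)$ for all $(P,s,\nu)\in\mathcal K$ and all $f\in L^2$.

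**C2.** There is $M<\infty$ such that $\nu\le M\pi$ for all $(P,s,\nu)\in\mathcal K$.

By (2), $\nu\le\pi/r$. Hence C2 is automatic if the regeneration rates are bounded below. It also allows them to tend to zero.

The Kipnis–Varadhan class of $P_0$ is

$$\mathcal G=\{g\in L^2:\|g\|_*<\infty\},\qquad \|g\|_*=\sup\{|\langle g-\pi(g),f\rangle|: f\in L^2,\ D_0(f)\le1\}.$$

We define the asymptotic variance of $g$ under a kernel $P$ as the Abel sum of its autocovariances,

$$\sigma^2(P)=\|h\|^2+2\lim_{z\uparrow1}\sum_{k\ge1}z^k\langle h,P^kh\rangle. \tag{4}$$

For reversible $P$ this equals $\int(1+x)(1-x)^{-1}\omega(dx)\in[0,\infty]$, where $\omega$ is the spectral measure of $h$. If $P_0$ is reversible, then $\sigma^2(P_0)=2\|g\|_*^2-\|h\|^2$. In that case $\mathcal G$ consists of the functions in $L^2$ with finite asymptotic variance under $P_0$. If $P_0$ is also geometrically ergodic, then $\mathcal G=L^2$ (Roberts and Rosenthal 1997).

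### 2.4 Theoretical Results

Theorems 1–3 concern a fixed number $n$ of iterations, however few tours these contain. We begin with consistency.

**Theorem 1.** Assume C1 and C2. For every adaptive sampler, every $g\in\mathcal G$, and every $n\ge2$,

$$\mathbb E\Big[\max_{k\le n}S_k^2\Big]\le 3000\,\frac{M^2}{\kappa}\,\|g\|_*^2\,n. \tag{5}$$

Thus $\bar g_n$ has mean squared error $O(1/n)$. Moreover, $\mathbb E|\bar g_n-\pi(g)|\to0$ for every $g\in L^1(\pi)$.

*Proof.* See the Appendix.

Our main result follows. Stable convergence means weak convergence jointly with every random variable determined by the run.

**Theorem 2.** Assume C1 and C2, and let $g\in\mathcal G$.

(i) The limit (4) exists and is finite for every $\pi$-invariant $P$ with $D_P\ge\kappa D_0$. Furthermore, $\sigma^2(P_i)=\pi(s_i)\,\mathbb E[Z_i^2\mid\mathcal F_{i-1}]$.

(ii) Suppose that, for some random variable $\sigma_\infty\ge0$,

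$$\frac1n\sum_{t=1}^n\sigma^2(P_{(t)})\overset{P}{\to}\sigma_\infty^2. \tag{6}$$

Then $(S_{\lfloor nz\rfloor}/\sqrt n)_{z\ge0}$ converges stably to $\sigma_\infty B$, where $B$ is a standard Brownian motion independent of the run. In particular, if $\sigma_\infty>0$ almost surely, then

$$\frac{\sqrt n}{\sigma_\infty}\{\bar g_n-\pi(g)\}\Rightarrow\mathrm N(0,1). \tag{7}$$

(iii) Suppose that almost surely there is a $\pi$-invariant kernel $P_\infty$, possibly random, such that $\|P_if-P_\infty f\|\to0$ for all $f\in L^2$. Then (6) holds with $\sigma_\infty^2=\sigma^2(P_\infty)$.

*Proof.* See the Appendix.

Part (iii) requires no speed of convergence, and the splittings $(s_i,\nu_i)$ need not converge at all. In the original formulation by tours, Theorem 2 gives the following.

**Corollary 1.** Assume C1, and suppose that the regeneration rates in $\mathcal K$ are bounded away from zero. Then for every $g\in\mathcal G$, conditions (b) and (c) imply (3), without condition (a).

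*Proof.* See the Appendix.

When regenerations are scarce, a variance estimator should not depend on the number of tours. We use the overlapping batch means of Meketon and Schmeiser (1984),

$$\hat\sigma_n^2=\frac1{n\ell}\sum_{k=0}^{n-\ell}\Big[\sum_{t=k+1}^{k+\ell}\{g(X_t)-\bar g_n\}\Big]^2 .$$

Atchadé (2011) studied related estimators for adaptive chains under drift conditions. Here no further assumption on the sampler or on $g$ is needed.

**Theorem 3.** Assume C1 and C2, and let $g\in\mathcal G$. If the deterministic batch lengths $\ell=\ell_n$ satisfy $\ell\to\infty$ and $\ell/n\to0$, then

$$\hat\sigma_n^2-\frac1n\sum_{t=1}^n\sigma^2(P_{(t)})\overset{P}{\to}0.$$

Hence, if (6) holds with $\sigma_\infty>0$ almost surely, then $\sigma_\infty$ may be replaced by $\hat\sigma_n$ in (7).

*Proof.* See the Appendix.

We now turn to necessity. Brown et al. (2026, thm. 2.1 and cor. 3.3) proved that for a stationary, irreducible, aperiodic, reversible chain and $g\in L^2$, tightness of $S_n/\sqrt n$ implies a finite asymptotic variance. So when $P_0$ is reversible and aperiodic, no function in $L^2$ outside $\mathcal G$ obeys a $\sqrt n$-CLT under $P_0$ itself. In the reversible case C1 is also exactly the right condition.

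**Theorem 4.** Let $P_0$ be reversible. Let $\mathcal K$ satisfy C2 and consist of reversible aperiodic kernels. The following are equivalent:

(i) C1 holds.

(ii) The sequence $\sqrt n\{\bar g_n-\pi(g)\}$ is tight for every $g\in\mathcal G$ and every adaptive sampler.

(iii) $\sup_{\mathcal K}\sigma^2(P)<\infty$ for every $g\in\mathcal G$.

*Proof.* See the Appendix.

## 3. CHECKING THE CONDITIONS FOR MCMC SAMPLERS

Let $\pi$ have a positive density, also written $\pi$. The M–H kernel with proposal density $q$ has

$$D_P(f)=\frac12\iint\{f(y)-f(x)\}^2\min\{\pi(x)q(x,y),\pi(y)q(y,x)\}\,dx\,dy.$$

Let $P_0$ be the M–H kernel for a positive proposal density $q_0$. Then C1 holds whenever

$$q_i(x,y)\ge\kappa\,q_0(x,y)\quad\text{for all }i,x,y. \tag{8}$$

Suppose also that $q_i$ converges pointwise to a proposal density $q_\infty$, almost surely. By Scheffé's lemma and dominated convergence, $P_i(x,\cdot)\to P_\infty(x,\cdot)$ in total variation for each $x$. This gives $\|P_if-P_\infty f\|\to0$ for bounded $f$, and hence for all $f\in L^2$. So Theorem 2(iii) applies. The spectral formula gives

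$$\sigma^2(P_\infty)\ge\tfrac12\langle h,(I+P_\infty)h\rangle=\tfrac14\iint\{h(x)+h(y)\}^2\pi(dx)P_\infty(x,dy).$$

Because $q_\infty>0$, this is positive unless $g$ is almost everywhere constant. It remains to check C2, which we do for the splittings of Mykland et al. (1995) used by GRS.

### 3.1 The Independence Sampler

Here $q_i(x,y)=q_i(y)$. The splitting with parameter $c_i>0$ has

$$\nu_i(dy)=\frac{\min\{c_iq_i(y),\pi(y)\}\,dy}{\int\min\{c_iq_i,\pi\}},\qquad r_i=\frac1{c_i}\Big(\int\min\{c_iq_i,\pi\}\Big)^2 .$$

If (8) holds and $c_i\ge c_*>0$, then C2 holds with $1/M=\int\min\{c_*\kappa q_0,\pi\}$. No upper bound on $c_i$ is needed, although $r_i\to0$ if $c_i\to\infty$. When $\pi/q_0$ is bounded, $\mathcal G=L^2$, so the moment required of $g$ is the same as for independent sampling.

### 3.2 The Random-Walk Sampler

Let $\pi$ be any positive continuous density on $\mathbb R^m$. Let $q_i(x,\cdot)$ be normal with mean $x$ and a covariance matrix whose eigenvalues lie in a fixed interval $[\alpha_1,\alpha_2]\subset(0,\infty)$. Then (8) holds with $\kappa=(\alpha_1/\alpha_2)^{m/2}$, where $q_0$ has covariance $\alpha_1I_m$. The splitting uses a point $\tilde x_i$ and a ball $O_i$ centered there, and has

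$$\nu_i(dy)\propto q_i(\tilde x_i,y)\min\{\pi(y),\pi(\tilde x_i)\}\,1(y\in O_i)\,dy.$$

Suppose that the $\tilde x_i$ stay in a fixed compact set and that the radii are bounded below. The right side is then at most a fixed multiple of $\pi$, and its total mass is bounded below. So C2 holds.

Consequently, if the covariance matrices converge almost surely, then (7) and its studentized form hold for every nonconstant $g\in\mathcal G$. Nothing is assumed about the tails of $\pi$.

### 3.3 Hybrid Samplers

Suppose that $P_0$ has a splitting $(s_0,\nu_0)$. Let $P_i=\kappa P_0+(1-\kappa)P_i'$, where $P_i'$ is any $\pi$-invariant kernel, and use the splitting $(\kappa s_0,\nu_0)$. Then C1 and C2 hold. The adapted component may be nonreversible, as is a systematic-scan Gibbs sampler. Keeping a fixed component is a familiar device in adaptive MCMC (see, e.g., Roberts and Rosenthal 2009).

## 4. EXAMPLES

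The first two examples use the reversible kernels

$$P_s(x,\cdot)=\{1-s(x)\}\delta_x+s(x)\nu_s,\qquad \nu_s(dy)=s(y)\pi(dy)/\pi(s),$$

with $0<s\le1$ and splitting $(s,\nu_s)$. A tour stays at its first state for a geometric time. Direct calculation gives

$$D_{P_s}(f)=\min_c\pi\big(s(f-c)^2\big),\qquad \sigma^2(P_s)=\pi(s)\,\mathbb E[Z^2]=\pi\big((2/s-1)h^2\big).$$

### 4.1 A Sampler Outside the Earlier Theory

*Example 1.* Let $E=\{1,2,\dots\}$ and $\pi(k)\propto1/\{k^2\log^2(k+1)\}$. Allow every $s$ with $1/k\le s(k)\le\min(1,2/k)$, and let $P_0$ correspond to $s(k)=1/k$. Then C1 and C2 hold. Every bounded $g$ is in $\mathcal G$, because $\sum k\pi(k)<\infty$. So Theorem 2 gives a CLT for bounded $g$ whenever the $s_i$ converge pointwise almost surely.

If $g$ is the indicator of $\{1\}$, however, then for every allowed kernel and every $\varepsilon>0$,

$$\mathbb E|Z|^{2+\varepsilon}\ge\text{const}\cdot\sum_{k\ge2}k^{1+\varepsilon}\pi(k)=\infty.$$

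Thus condition (a) fails on every tour.

### 4.2 Failure Without the Conditions

*Example 2.* A bound on the variances of the given $g$ cannot replace C1. Let $\pi$ be uniform on $[-1,1]$ and let $g(x)=\operatorname{sign}(x)$. On tour $i$, take $s_i=1/i$ on $[-1/i,1/i]$ and $s_i=1$ elsewhere. Then $r_i=1-1/i+1/i^2\ge3/4$ and $\sigma^2(P_i)=3-2/i$.

Tour $i$ starts in $[-1/i,1/i]$ with probability $1/(i^2r_i)$, which is summable. Hence all but finitely many tours have length 1, and (b) and (c) hold with $V^2=3$ and $C=1$. The signs of the tours are independent and symmetric, so $\sqrt nR_n\Rightarrow\mathrm N(0,1)$. The statistics in (3) and (7) therefore converge to $\mathrm N(0,1/3)$.

*Example 3.* Without C2, even consistency of (1) can fail. Let $P_0$ be the walk on $\{0,1,\dots\}$ that steps up with probability $1/3$ and otherwise steps down, or stays put if at 0. It is reversible and geometrically ergodic, with $\pi(0)=1/2$. Use $P_0$ on every tour, with $s_i$ the indicator of $\{k_i\}$ and $\nu_i=P_0(k_i,\cdot)$.

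The law of $T_i$ depends only on $k_1,\dots,k_{i-1}$. So we can choose a strictly increasing sequence with $\Pr[T_i\le k_i/i]\ge1-1/i$. The path cannot visit 0 at any iteration from $T_i$ to $k_i-1$. If $g$ is the indicator of $\{0\}$, it follows that $\bar g_{k_i-1}\overset{P}{\to}0$, whereas $\pi(g)=1/2$.

## 5. DISCUSSION

Under C1, C2, and the stabilization condition (6), adaptation at regeneration times preserves the CLT for the whole Kipnis–Varadhan class of the reference kernel. For the M–H samplers of Section 3, all three conditions can be checked from the proposals and the splittings. What remains is a question about a single nonadaptive chain, namely whether $g$ has finite asymptotic variance.

There are limitations. Our hypotheses and those of GRS are not nested, since (a) may hold for a particular $g$ when C1 or C2 fails. Example 3 shows that C2 cannot simply be omitted, but we do not claim that it is the weakest possible condition. Finally, $M$ and $1/\kappa$ may grow exponentially with the dimension, so (5) should be read as a rate and not as a numerical error bound. Scarce regenerations do not invalidate the limit theorems, but they still limit the opportunities to adapt.

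## APPENDIX: PROOFS

We assume C1 and C2, except in the proof of Theorem 4. Put $\nabla f(x,y)=f(y)-f(x)$. For $g\in\mathcal G$ put $H=\|g\|_*^2/\kappa$, so that

$$\langle h,f\rangle^2\le H\,D_P(f)\qquad\text{whenever }D_P\ge\kappa D_0. \tag{A.1}$$

Many functions below depend measurably on the split kernel. For such a function $\varphi$, we write $\varphi_{(t)}$ for the version in force at iteration $t$. An unlabeled supremum is over $\mathcal K$.

### Proof of Theorem 1

We first study a single tour $X_0,X_1,\dots$ that is *killed* with probability $\lambda\in(0,1/2]$ after each iteration, before the regeneration test. Let $L$ be the number of states it visits, and let $p$ be the probability that it ends by killing. The proof of the third bound below adapts the forward–backward martingale method of Lyons and Zheng (1988) and Wu (1999).

**Lemma A.1.** Let $\varphi\ge0$, let $g\in\mathcal G$, and put $W=\max_{j<L}|\sum_{k\le j}h(X_k)|$. Then

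$$\mathbb E\sum_{k<L}\varphi(X_k)\le\frac{Mp}{\lambda}\pi(\varphi),\qquad \Big|\mathbb E\sum_{k<L}h(X_k)\Big|\le4Mp\sqrt{H/\lambda},\qquad \mathbb E W^2\le\frac{84MpH}{\lambda}.$$

*Proof.* The killed tour has kernel $Q_\lambda=(1-\lambda)Q$. Put $1/\theta=\lambda/M+(1-\lambda)r$. By (2) and C2,

$$\iota:=\pi-\pi Q_\lambda=\lambda\pi+(1-\lambda)r\nu\ge\nu/\theta.$$

Telescoping gives $\sum_k\iota Q_\lambda^k=\pi$, so $\sum_k\nu Q_\lambda^k\le\theta\pi$. Applying this to the function $(1-\lambda)s$ gives $1-p\le\theta(1-\lambda)r=1-\theta\lambda/M$. Hence $\theta\le Mp/\lambda$, and the first bound follows.

By (2),

$$\langle f,(I-Q)f\rangle=\tfrac12\iint(\nabla f)^2\,\pi(dx)Q(x,dy)+\tfrac12\pi(sf^2)+\tfrac12r\nu(f^2)\ge\tfrac12D_P(f).$$

So the form $\mathcal D(f)=\langle f,(I-Q_\lambda)f\rangle$ is at least $\lambda\|f\|^2+D_P(f)/4$. By (A.1), any $f$ with $\mathcal D(f)=\langle h,f\rangle$ therefore has $\mathcal D(f)\le4H$.

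Take $f=(I-Q_\lambda)^{-1}h$. Then $\|f\|\le2\sqrt{H/\lambda}$, and the mean in the second bound is $\nu(f)$. Since $\iota(f)=\pi(h)=0$, we have $(1-\lambda)r|\nu(f)|\le\lambda\|f\|$. By C2, also $(\lambda/M)|\nu(f)|\le\lambda\|f\|$. Adding these gives $|\nu(f)|\le2\theta\lambda\|f\|$, which proves the second bound.

For the third bound, let $Q_\lambda^*$ be the adjoint of $Q_\lambda$ in $L^2$, and now take $f=\{I-(Q_\lambda+Q_\lambda^*)/2\}^{-1}h$. Again $\mathcal D(f)\le4H$. Start the killed chain from the finite measure $\iota=(1-Q_\lambda^*1)\pi$. A complete path $(x_0,\dots,x_j)$ then has measure

$$\{1-Q_\lambda^*1(x_0)\}\,\pi(dx_0)Q_\lambda(x_0,dx_1)\cdots Q_\lambda(x_{j-1},dx_j)\,\{1-Q_\lambda1(x_j)\}.$$

So the reversed path is a killed chain with kernel $Q_\lambda^*$. Set $f(X_{-1})=f(X_L)=0$. Because the occupation measure is $\pi$,

$$\mathbb E_\iota\sum_{k=0}^{L}\{f(X_k)-f(X_{k-1})\}^2=2\mathcal D(f)\le8H.$$

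For $j<L$,

$$\begin{aligned}2\sum_{k=0}^jh(X_k)={}&\sum_{k=0}^j\{f(X_{k+1})-Q_\lambda f(X_k)\}+\sum_{k=0}^j\{f(X_{k-1})-Q_\lambda^*f(X_k)\}\\&+\{f(X_0)+f(X_j)-f(X_{j+1})\}.\end{aligned}$$

The first sum is a martingale. The second is the terminal value of a martingale for the reversed path, minus an earlier value. Each martingale has second moment at most $8H$, because a conditional mean minimizes squared error. The last term involves two distinct increments of $f$ along the path.

By Doob's inequality, the maxima over $j$ of the absolute values of the three terms have $L^2$ norms at most $2\sqrt{8H}$, $3\sqrt{8H}$, and $\sqrt2\sqrt{8H}$. Thus $\mathbb E_\iota W^2\le2(5+\sqrt2)^2H\le84H$. The bound follows from $\nu\le\theta\iota$. ∎

Now let $n\ge2$ and $\lambda=1/n$. Kill the whole adaptive run with probability $\lambda$ after each iteration, using independent coins revealed as the run proceeds. The last iteration $\tau$ satisfies $\Pr[\tau\ge n]\ge1/e$.

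Given the past, each tour that starts by time $\tau$ is a killed tour. Let $p_i$ and $W_i$ be its values of $p$ and $W$, let $Z_i'$ be its sum of $h$, and let $m_i$ be the conditional mean of $Z_i'$. Set all four to zero for later tours. Killing happens only once, so $\sum_{j\ge i}p_j$ has conditional mean at most 1 at the start of tour $i$. Hence

$$\mathbb E\sum_ip_i\le1,\qquad \mathbb E\Big(\sum_ip_i\Big)^2\le2.$$

The first bound of Lemma A.1 now gives, for kernel-dependent $\varphi\ge0$,

$$\mathbb E\sum_{t\le n}\varphi_{(t)}(X_t)\le eMn\sup\pi(\varphi). \tag{A.2}$$

In particular, kernel-dependent $\pi$-null sets can be ignored. Next,

$$\max_{k\le\tau}|S_k|\le\sup_j\Big|\sum_{i\le j}(Z_i'-m_i)\Big|+\sum_i|m_i|+\Big(\sum_iW_i^2\Big)^{1/2}.$$

By Doob's inequality, Lemma A.1, and $M\ge1$, the right side has $L^2$ norm at most $(3\sqrt{84}+4\sqrt2)M\sqrt{Hn}$. Since $\tau$ is independent of the run and $e(3\sqrt{84}+4\sqrt2)^2<3000$, this proves (5).

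The remaining assertion of Theorem 1 is a special case of Lemma A.3. We first introduce two tools. One is a local Poincaré inequality, of the kind used by Röckner and Wang (2001), together with an approximation property.

**Lemma A.2.** There are sets $A_k\uparrow E$, finite constants $c_0,c_1,\dots$, and a probability measure $a\le c_0\pi$ such that

$$\int_{A_k}\{f-a(f)\}^2d\pi\le c_kD_0(f),\qquad f\in L^2,\ k\ge1. \tag{A.3}$$

Let $\mathcal S$ be the space of bounded functions with $\pi$-mean zero that vanish outside some $A_k$. Then $\mathcal S\subset\mathcal G$, and every mean-zero $h\in\mathcal G$ is a $\|\cdot\|_*$-limit of members of $\mathcal S$.

*Proof.* An irreducible kernel has a small set (Meyn and Tweedie 1993, thm. 5.2.2). That is, $P_0^m(x,\cdot)\ge\beta1_{C_0}(x)a(\cdot)$ for some $m\ge1$, $\beta>0$, probability measure $a$, and set $C_0$ with $\pi(C_0)>0$. Integration against $\pi$ gives $a\le c_0\pi$.

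The function $\zeta(x)=\beta\sum_{j\ge0}2^{-j}P_0^j(x,C_0)$ is positive, and $\sum_j2^{-j}P_0^{j+m}(x,\cdot)\ge\zeta(x)a(\cdot)$. Minkowski's inequality along a stationary path gives $D_{P_0^j}\le j^2D_0$. By Jensen's inequality,

$$\int\zeta\,\{f-a(f)\}^2d\pi\le2\sum_{j\ge0}2^{-j}(j+m)^2D_0(f).$$

So (A.3) holds with $A_k=\{\zeta\ge1/k\}$, and it implies $\mathcal S\subset\mathcal G$.

Let $\mathcal L$ be the closure of $\{\nabla f:f\in L^2\}$ in the $L^2$ space of the measure $\frac12\pi(dx)P_0(x,dy)$. Each mean-zero $h\in\mathcal G$ defines a linear functional $\nabla f\mapsto\langle h,f\rangle$ on the Hilbert space $\mathcal L$, with norm $\|h\|_*$. It suffices to show that any $\Phi=\lim\nabla f_j\in\mathcal L$ annihilated by all members of $\mathcal S$ is zero.

By (A.3), $f_j-a(f_j)$ converges in $L^2(A_k,\pi)$. Its limit is orthogonal to all bounded mean-zero functions on $A_k$, so it is constant there. Both marginals of $\pi(dx)P_0(x,dy)$ are $\pi$, and therefore $\Phi=0$ almost everywhere on $A_k\times A_k$. Let $k\to\infty$. ∎

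The other tool is a martingale. For integer $t$, let $\mathcal H_t$ be the information available once $X_t$ is drawn. Let $\mathcal H_{t+1/2}$ also contain the indicator $e_t$ that the tour ends at $t$, the state $X_{t+1}$ if $e_t=0$, and the choice of the next split kernel if $e_t=1$. Put $e_0=1$ and $\mathcal H_{1/2}=\mathcal F_0$.

For kernel-dependent $f$ with $\sup\|f\|<\infty$, put $u=f-\nu(f)$, so that $Pu=Qu$. Then

$$\Delta_t=e_{t-1}u_{(t)}(X_t),\qquad \Delta_{t+1/2}=(1-e_t)u_{(t)}(X_{t+1})-(Pu)_{(t)}(X_t)$$

are martingale differences for this filtration. Define

$$Y_k(f)=\sum_{t=1}^k(\Delta_t+\Delta_{t+1/2}),\qquad U_k(f)=(1-e_k)u_{(k)}(X_{k+1}),$$

with $Y_0=U_0=0$. Both are linear in $f$ and vanish on constants. Rearranging the sum gives

$$\sum_{t\le k}\{(I-P)f\}_{(t)}(X_t)=Y_k(f)-U_k(f). \tag{A.4}$$

No term in (A.4) records the size of the changes of kernel. This is the benefit of adapting at regenerations.

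Put $\Gamma f=P(f^2)-(Pf)^2$ and $v=\nu(u^2)$. Then $v\le M\operatorname{var}_\pi f$, and

$$\pi(\Gamma f)=2D_P(f)-\|(I-P)f\|^2\le2D_P(f). \tag{A.5}$$

The two differences have conditional variances $e_{t-1}v_{(t)}$ and $(\Gamma f-sv)_{(t)}(X_t)$, where $\Gamma f-sv=Q(u^2)-(Qu)^2\ge0$. The sum of these conditional variances over $t\le k$ is

$$\langle Y(f)\rangle_k=\sum_{t\le k}(\Gamma f)_{(t)}(X_t)+\sum_{t\le k}\{e_t-s_{(t)}(X_t)\}v_{(t)}+(1-e_k)v_{(k)}. \tag{A.6}$$

The middle sum has mean zero. So (A.2) and (A.5) give

$$\mathbb E\,Y_n(f)^2\le6Mn\sup D_P(f)+M\sup\operatorname{var}_\pi f. \tag{A.7}$$

**Lemma A.3.** Let $\varphi$ depend on the split kernel and on $n$, and range over a uniformly integrable subset of $L^1(\pi)$. Then

$$\mathbb E\max_{k\le n}\Big|\sum_{t\le k}\{\varphi_{(t)}(X_t)-\pi(\varphi_{(t)})\}\Big|=o(n).$$

*Proof.* By truncation, (A.2), and scaling, we may assume that $|\varphi|\le1$ and $\pi(\varphi)=0$. For fixed $\beta>0$, let $f=\{(1+\beta)I-P\}^{-1}\varphi$, so that $\varphi=(I-P)f+\beta f$. Then $|\beta f|\le1$, $\pi(f)=0$, and $D_P(\beta f)\le\beta^2\langle\varphi,f\rangle\le\beta$. By (A.3),

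$$\pi(|\beta f|)\le2\pi(|\beta f-a(\beta f)|)\le2\sqrt{c_k\beta/\kappa}+4\pi(A_k^c).$$

This is made arbitrarily small by choosing first $k$ and then $\beta$. By (A.2), the term $\beta f$ thus contributes an arbitrarily small multiple of $n$. By (A.4), (A.7), and Doob's inequality, $(I-P)f$ contributes $O(\sqrt n)$ for fixed $\beta$. ∎

Taking $\varphi=g$ completes the proof of Theorem 1.

### Proof of Theorem 2

Let $\mathcal P$ be the set of all $\pi$-invariant kernels with $D_P\ge\kappa D_0$. Following Kipnis and Varadhan (1986), we use the resolvent

$$f_\lambda=\{(1+\lambda)I-P\}^{-1}h=\sum_{k\ge0}(1+\lambda)^{-k-1}P^kh,\qquad 0<\lambda\le1.$$

It has mean zero, and (A.1) gives

$$\lambda\|f_\lambda\|^2+D_P(f_\lambda)=\langle h,f_\lambda\rangle\le H. \tag{A.8}$$

Put $F_\lambda=f_\lambda-a(f_\lambda)$. For $K>0$ write $F_\lambda=b_\lambda+w_\lambda$, where $b_\lambda=\max\{-K,\min(K,F_\lambda)\}$.

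The next lemma is the central step. It says that the large values of the resolvent carry little energy, uniformly over $\mathcal P$. Testing an equation against truncations of its solution is a method from elliptic equations (Stampacchia 1965), and the argument for part (iii) follows a pattern of Boccardo and Murat (1992).

**Lemma A.4.** The following hold uniformly over $P\in\mathcal P$.

(i) $D_P(w_\lambda)+\lambda\operatorname{var}_\pi w_\lambda\le\varepsilon_K$ for all $\lambda$, where $\varepsilon_K\to0$ as $K\to\infty$.

(ii) $\lambda\|f_\lambda\|^2\to0$ as $\lambda\to0$.

(iii) $D_P(f_\lambda-f_{\lambda'})\to0$ as $\lambda,\lambda'\to0$.

(iv) The limit (4) exists and lies in $[0,2H]$. Both $2\langle h,f_\lambda\rangle-\|h\|^2$ and $\pi(\Gamma f_\lambda)$ converge to $\sigma^2(P)$ as $\lambda\to0$.

*Proof.* Let $\chi$ be a nondecreasing 1-Lipschitz function with primitive $\psi$. Since $0\le\chi'\le1$,

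$$\psi(z')-\psi(z)-\chi(z)(z'-z)=\int_z^{z'}\{\chi(y)-\chi(z)\}\,dy\ge\tfrac12\{\chi(z')-\chi(z)\}^2.$$

For $F\in L^2$, put $z=F(x)$ and $z'=F(x')$, and integrate against $\pi(dx)P(x,dx')$. The terms in $\psi$ are integrable, and they cancel by invariance. This leaves

$$D_P(\chi(F))\le\langle\chi(F),(I-P)F\rangle. \tag{A.9}$$

Reversibility has not been used.

(i) Both $w_\lambda$ and $b_\lambda$ are nondecreasing 1-Lipschitz functions of $F_\lambda$. Their covariance is therefore nonnegative, and

$$\langle w_\lambda,f_\lambda\rangle=\operatorname{cov}_\pi(w_\lambda,F_\lambda)\ge\operatorname{var}_\pi w_\lambda.$$

Since $(I-P)F_\lambda=h-\lambda f_\lambda$, (A.9) gives

$$D_P(w_\lambda)+\lambda\operatorname{var}_\pi w_\lambda\le\langle h,w_\lambda\rangle.$$

Write $h=h'+h''$, where $h'\in\mathcal S$ vanishes outside $A_k$. We have $|w_\lambda|\le F_\lambda^2/K$ and $D_0(w_\lambda)\le D_0(f_\lambda)\le H/\kappa$. By (A.3),

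$$\langle h,w_\lambda\rangle\le\frac{\|h'\|_\infty c_kH}{\kappa K}+\|h''\|_*\sqrt{H/\kappa}.$$

The right side involves neither $P$ nor $\lambda$. Lemma A.2 makes the second term arbitrarily small, and the first then vanishes as $K\to\infty$.

(ii) We have $\|f_\lambda\|\le K+(\operatorname{var}_\pi w_\lambda)^{1/2}$. So $\lambda\|f_\lambda\|^2\le2\lambda K^2+2\varepsilon_K$ for every $K$.

(iii) Let $F=F_\lambda-F_{\lambda'}$. Then $a(F)=0$ and $D_0(F)\le4H/\kappa$. By (A.3),

$$\pi(|F|>K')\le\rho(K'):=\inf_k\Big\{\pi(A_k^c)+\frac{4c_kH}{\kappa K'^2}\Big\},$$

and $\rho(K')\to0$ as $K'\to\infty$. Also $(I-P)F=\lambda'f_{\lambda'}-\lambda f_\lambda$, whose norm is at most $\sqrt H(\sqrt\lambda+\sqrt{\lambda'})$ by (A.8).

Apply (A.9) with $\chi$ the truncation to $[-K',K']$. This bounds the contribution to $D_P(F)$ from pairs of states at both of which $|F|\le K'$. The other pairs have measure at most $2\rho(K')$, and on them we use $|\nabla F|\le4K+|\nabla w_\lambda|+|\nabla w_{\lambda'}|$. Hence

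$$D_P(F)\le K'\sqrt H(\sqrt\lambda+\sqrt{\lambda'})+48K^2\rho(K')+6\varepsilon_K.$$

Let $\lambda,\lambda'\to0$, then $K'\to\infty$, and then $K\to\infty$.

(iv) By (iii) and (A.8), $D_P(f_\lambda)$ converges uniformly to a limit in $[0,H]$. By (ii), $\langle h,f_\lambda\rangle$ has the same uniform limit. The series for $f_\lambda$ identifies the limit of $2\langle h,f_\lambda\rangle-\|h\|^2$ with (4). Finally, use (A.5) and the uniform convergence $(I-P)f_\lambda\to h$. ∎

**Lemma A.5.** Let $\lambda=\lambda_n\to0$ with $n\lambda\ge1$. Then $Y(f_\lambda)=Y(b_\lambda)+Y(w_\lambda)$. The differences $\Delta$ of $Y(b_\lambda)$ are bounded by $4K$, and

$$\mathbb E\,Y_n(w_\lambda)^2\le7Mn\varepsilon_K. \tag{A.10}$$

Moreover,

$$\max_{k\le n}\Big|\langle Y(f_\lambda)\rangle_k-\sum_{t\le k}\sigma^2(P_{(t)})\Big|=o_P(n). \tag{A.11}$$

*Proof.* The decomposition and the bound $4K$ follow from the definitions. The bound (A.10) follows from (A.7) and Lemma A.4(i).

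For (A.11), consider the three terms of (A.6). We have $\Gamma f_\lambda\le2K^2+2\Gamma w_\lambda$ and $\pi(\Gamma w_\lambda)\le2\varepsilon_K$. So the functions $\Gamma f_\lambda$ are uniformly integrable. By Lemmas A.3 and A.4(iv), the first term is $\sum_{t\le k}\sigma^2(P_{(t)})+o_P(n)$, uniformly in $k\le n$.

The third term is at most $\sup v\le M\sup\|f_\lambda\|^2=o(n)$. The second is a martingale. By (A.2) and $sv\le\Gamma f_\lambda$, its second moment is at most $2eMnH\sup v=o(n^2)$. Doob's inequality finishes the proof. ∎

*Part (i) of the theorem.* The existence of $\sigma^2(P)$ is Lemma A.4(iv). Write $Z(\varphi)$ for the sum of $\varphi$ over a single tour. At the end of the tour $U=0$, so (A.4), (A.6), and (2) give

$$\mathbb E\,Z((I-P)f)^2=\pi(\Gamma f)/r\le2D_P(f)/r.$$

By Lemma A.4(iii), $Z((I-P)f_\lambda)$ is Cauchy in mean square. By (2), it converges to $Z(h)$ in mean. Hence $r\,\mathbb E Z(h)^2=\lim\pi(\Gamma f_\lambda)=\sigma^2(P)$.

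*Part (ii).* Take $\lambda=1/n$ and $f=f_\lambda$, so that $\sup\|f\|=o(\sqrt n)$. By (A.4),

$$S_k=Y_k(f)-U_k(f)+\lambda\sum_{t\le k}f_{(t)}(X_t). \tag{A.12}$$

We claim that

$$\max_{k\le n}|S_k-Y_k(f)|=o_P(\sqrt n). \tag{A.13}$$

By (A.2), the last term of (A.12) has expected maximum absolute value at most $eM\sup\|f\|=o(\sqrt n)$. It remains to control $U_k(f)$.

Suppose first that $h\in\mathcal S$, and that $h$ vanishes outside $A_j$. Fix $\eta>0$, and put $K=\eta\sqrt n$ and $\varphi=(|u|-2K)_+$, where $u=f-\nu(f)$. The constant $u-F_\lambda=a(f)-\nu(f)$ has absolute value at most $(c_0+M)\|f\|$. For large $n$ this is below $K$, uniformly over $\mathcal K$.

Then $\varphi$ is a 1-Lipschitz function of $F_\lambda$ that vanishes where $|F_\lambda|\le K$. It is therefore a 1-Lipschitz function of $w_\lambda$, and its Dirichlet form and variance are at most those of $w_\lambda$. By (A.7),

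$$\mathbb E\,Y_n(\varphi)^2\le7Mn\varepsilon_K=o(n).$$

By convexity,

$$(I-P)\varphi\le1(|u|>2K)\,|(I-P)u|\le|h|\,1(|F_\lambda|>K)+\lambda|f|.$$

The left side has $\pi$-mean zero, so its $L^1$ norm is twice that of its positive part. By (A.3),

$$\pi(|(I-P)\varphi|)\le\frac{2\|h\|_\infty c_jH}{\kappa K^2}+2\lambda\|f\|=o(n^{-1/2}),$$

uniformly over $\mathcal K$. Apply (A.4) to $\varphi$. Doob's inequality and (A.2) give $\max_{k\le n}|U_k(\varphi)|=o_P(\sqrt n)$. Also $\nu(\varphi)\le\nu(|u|)\le\sqrt M\|f\|$. Therefore

$$\max_{k\le n}|U_k(f)|\le2K+\max_{k\le n}|U_k(\varphi)|+\sup\nu(\varphi)=2\eta\sqrt n+o_P(\sqrt n).$$

Since $\eta$ is arbitrary, (A.13) holds for $h\in\mathcal S$.

In general, $S_k-Y_k(f)$ is linear in $h$. By (5), (A.7), (A.8), and Doob's inequality, its maximum absolute value has $L^2$ norm at most $c\sqrt n\|h\|_*$, where $c$ depends only on $M$ and $\kappa$. So Lemma A.2 extends (A.13) to all $g\in\mathcal G$.

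We now use the stable functional martingale CLT (Häusler and Luschgy 2015, chap. 7; for a single time, Hall and Heyde 1980, cor. 3.1). It applies to arrays of square-integrable martingale differences adapted to one fixed filtration. Suppose that the Lindeberg condition holds, and that the conditional variances summed to time $nz$ converge in probability to $z\sigma_\infty^2$ for each $z\in[0,1]$. Then the partial sum process converges stably to $\sigma_\infty B$ on $[0,1]$.

For $Y(f)/\sqrt n$, the variance condition follows from (A.11) and (6). For the Lindeberg condition, fix $K$ and $\eta$, and take $n$ with $\eta\sqrt n>8K$. Any difference of $Y(f)$ exceeding $\eta\sqrt n$ in absolute value is then at most twice the corresponding difference of $Y(w_\lambda)$ in absolute value. By (A.10), the expected Lindeberg sum is at most $28M\varepsilon_K$, which is arbitrarily small.

With (A.13), this gives convergence on $[0,1]$. Replacing $n$ by its integer multiples gives convergence on every bounded interval.

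*Part (iii).* The limit $P_\infty$ lies in $\mathcal P$. The kernels are contractions of $L^2$, so $P_i^kh\to P_\infty^kh$ for each $k$. Thus, for fixed $\lambda$, the value of $\langle h,f_\lambda\rangle$ for $P_i$ converges to its value for $P_\infty$. The uniformity in Lemma A.4(iv) then gives $\sigma^2(P_i)\to\sigma^2(P_\infty)$. Tours are finite, so $\sigma^2(P_{(t)})$ has the same limit almost surely, and (6) follows. ∎

### Proof of Corollary 1

Condition C2 holds by (2). By Theorem 2(i), the variances $\gamma_i=\mathbb E[Z_i^2\mid\mathcal F_{i-1}]$ equal $\sigma^2(P_i)/r_i$, and so are bounded. Let $J_n$ be the number of tours completed by iteration $n$. Lemma A.3, applied to $\varphi=s\gamma$, gives

$$\sum_{i\le J_n}\gamma_i=\sum_{t\le n}e_t\gamma_{(t)}=\sum_{t\le n}s_{(t)}(X_t)\gamma_{(t)}+O_P(\sqrt n)=\sum_{t\le n}\sigma^2(P_{(t)})+o_P(n).$$

By (b), (c), and monotonicity, $n^{-1}\sum_{i\le nz}\gamma_i\to zV^2$ and $n^{-1}\sum_{i\le nz}N_i\to zC$ in probability, uniformly for bounded $z$. Since $C\ge1$, it follows that $J_n/n\overset{P}{\to}1/C$, and (6) holds with $\sigma_\infty^2=V^2/C$.

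The convergence in Theorem 2 is stable and its limit is continuous. So we may evaluate at the random time $(T_{n+1}-1)/n\overset{P}{\to}C$. This gives $S_{T_{n+1}-1}/(V\sqrt n)\Rightarrow\mathrm N(0,1)$. Since $R_n-\pi(g)=S_{T_{n+1}-1}/(T_{n+1}-1)$, (3) follows. ∎

### Proof of Theorem 3

For a sequence $x=(x_0,\dots,x_n)$, define a seminorm by

$$|x|_\ell^2=\frac1{n\ell}\sum_{k=0}^{n-\ell}(x_{k+\ell}-x_k)^2.$$

Then $\hat\sigma_n$ is the seminorm of $(S_k-kS_n/n)_k$. It differs from $|S|_\ell$ by at most $\sqrt\ell\,|S_n|/n$, which is $o_P(1)$ by (5).

Use (A.12) with $\lambda=1/\ell$ and $f=f_\lambda$. By Lemma A.4(ii), $\sup\|f\|^2=o(\ell)$, and $\|u\|^2\le(1+M)\|f\|^2$. The squared seminorms of the last two terms of (A.12) are at most

$$\frac4{n\ell}\sum_{t\le n+1}u_{(t)}(X_t)^2\qquad\text{and}\qquad\frac1{n\ell}\sum_{t\le n}f_{(t)}(X_t)^2 .$$

Both have mean $o(1)$ by (A.2). Hence $\hat\sigma_n=|Y(f)|_\ell+o_P(1)$.

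Fix $K$, and let $y_t=Y_t(b_\lambda)-Y_{t-1}(b_\lambda)$. These are martingale differences bounded by $8K$. Expanding the squares gives

$$|Y(b_\lambda)|_\ell^2=\frac1n\sum_{t\le n}y_t^2+O(K^2\ell/n)+\frac2n\sum_{t\le n}y_t\sum_{\max(0,t-\ell)<j<t}c_{jt}y_j,$$

with deterministic $c_{jt}\in[0,1]$. By orthogonality, the last term has second moment $O(K^4\ell/n)$. Also $\sum_{t\le k}y_t^2-\langle Y(b_\lambda)\rangle_k$ is a martingale with bounded differences. Therefore

$$|Y(b_\lambda)|_\ell=\{n^{-1}\langle Y(b_\lambda)\rangle_n\}^{1/2}+o_P(1).$$

Replacing $b_\lambda$ by $f$ changes the two sides by at most $|Y(w_\lambda)|_\ell$ and $\{n^{-1}\langle Y(w_\lambda)\rangle_n\}^{1/2}$. By orthogonality and (A.10), each of these has second moment at most $7M\varepsilon_K$. Letting $K\to\infty$ gives $\hat\sigma_n=\{n^{-1}\langle Y(f)\rangle_n\}^{1/2}+o_P(1)$. The theorem follows from (A.11) and $\sigma^2(P)\le2H$. ∎

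### Proof of Theorem 4

Theorem 1 shows that (i) implies (ii).

Assume (ii), and fix $g\in\mathcal G$. For each member of $\mathcal K$, the sampler that never adapts has $S_n/\sqrt n$ tight. The same is true of the stationary chain. Indeed, by (2) that chain regenerates at a finite time, after which it is an independent copy of the chain started from $\nu$. The result of Brown et al. (2026) quoted in Section 2.4 gives $\sigma^2(P)<\infty$. So each nonadaptive sampler obeys a CLT with variance $\sigma^2(P)$, by Theorem 2 with $P$ as its own reference kernel.

Suppose that there are kernels $P^{[j]}$ in $\mathcal K$ with $\sigma^2(P^{[j]})\ge j^2$. Put $n_0=0$, and use $P^{[j]}$ for the tours that start in $(n_{j-1},n_j]$. The first tour after iteration $n_{j-1}$ starts at a finite time, and the path before that time does not depend on $n_j$. By the CLT for $P^{[j]}$, we can choose $n_j$ so large that

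$$\Pr\big[|S_{n_j}|\le\sqrt{jn_j}\,\big]\le j^{-1/2}.$$

This contradicts (ii). Hence (iii) holds.

Finally, assume (iii). For mean-zero $h\in\mathcal G$ we have $\|h\|^2\le\|h\|_*D_0(h)^{1/2}\le\sqrt2\|h\|_*\|h\|$. Also $\|\cdot\|_*$ is lower semicontinuous on $L^2$. So these functions form a Banach space under $\|\cdot\|_*$.

Consider the continuous linear functionals $h\mapsto\langle h,f\rangle$, indexed by those $f\in L^2$ with $D_P(f)\le1$ for some $P$ in $\mathcal K$. By reversibility, $2\langle h,f\rangle^2\le\sigma^2(P)+\|h\|^2$ for such $f$ and $P$. So the functionals are pointwise bounded. The uniform boundedness principle gives $c<\infty$ with

$$|\langle h,f\rangle|\le c\,\|h\|_*D_P(f)^{1/2}$$

for all mean-zero $h\in\mathcal G$, all $f\in L^2$, and all $P$ in $\mathcal K$. Take $h=(I-P_0)f$. Since $P_0$ is reversible, $\|h\|_*\le D_0(f)^{1/2}$. Hence $D_0(f)\le c^2D_P(f)$, which is C1. ∎
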